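# Windmill Inequalities on Planar Graphs: The Consecutive Case

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study edge disjoint paths in a connected plane graph whose terminal pairs lie in consecutive order on the outer face. For wheels, Grötschel, Martin and Weismantel described the associated path packing polytope by trivial, cut and windmill inequalities. We define windmill inequalities for all such plane instances and show that the three classes form a complete description whenever one particular instance, with eight nodes and five terminal pairs, does not occur as a minor. For this instance they are incomplete, so it is the only minimal obstruction. In particular, the description is complete if there are at most four pairs, or if the nodes off the outer face induce a forest, as they do in a Halin graph.

## 1 Introduction

Much is known about the existence of disjoint paths in planar graphs, the best known result being the theorem of Okamura and Seymour [8]. Less is known about packings of minimum length. Polynomial time algorithms have been found for certain arrangements of the terminals, see [2], [7]. Closest to our setting, Borradaile, Nayyeri and Zafarani [1] compute shortest node disjoint paths for any number of pairs that follow each other on one face. These results do not give the inequalities that define the convex hull of the packings.

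For wheels with consecutive terminal pairs, these inequalities were determined by Grötschel, Martin and Weismantel [4]. Bounds and cut inequalities suffice for an even number of pairs, and an odd number also requires *windmill inequalities*. The authors asked for other graph classes that admit explicit descriptions. We know of no published extension of their theorem.

A windmill in [4] is defined by means of the spokes and involves all terminal pairs, so it looks like a peculiarity of the wheel. We ask whether it really is one. Do windmills exist on every plane graph with consecutive pairs, and if so, what exactly prevents them from completing the description?

We show that they do exist, and that they complete the description unless a single instance $X_5$, with eight nodes and five pairs, is a minor. For $X_5$ they fail. Thus the description holds on every plane graph for up to four consecutive pairs, and four is best possible. For any number of consecutive pairs it holds on Halin graphs, outerplanar graphs and grids with three rows, each in its usual drawing. The wheel with three spokes and three pairs plays the same role for the cut inequalities alone. Without the excluded minor, facets can have arbitrarily large coefficients.

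Our proof interprets windmills as odd cycles in a signed graph and applies Guenin's theorem [6] on weakly bipartite graphs. The use of odd-$K_4$ obstructions for systems with two variables per inequality goes back to Gerards and Schrijver [3]. Growing balls around terminals and representing constants by an extra node are standard devices, and confining each path to a region of its own also underlies [1].

## 2 Faces and Minors

We first fix the notation and collect what we need from planar duality.

**Definition 2.1** *An instance $(G,\mathcal T)$ consists of a connected loopless graph $G=(V,E)$, possibly with parallel edges, and a list $\mathcal T$ of $k\ge2$ terminal pairs $\{l_i,r_i\}$ with $l_i\ne r_i$. The graph is drawn without crossings in a closed disc. It meets the boundary circle exactly in the terminals, which occur in the clockwise order $l_1,r_1,\dots,l_k,r_k$. We allow $r_i=l_{i+1}$ (indices modulo $k$), but no other coincidences.*

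A *path packing* is an edge set that contains pairwise edge disjoint $[l_i,r_i]$-paths, $i=1,\dots,k$.

The terminals cut the circle into *arcs*. Let $G^+$ arise from $G$ by adding the arcs as edges. Let $G^*$ be its dual, and let $\infty$ be the dual node outside the disc. We set $D:=G^*-\infty$ and identify the edge set of $D$ with $E$. The nodes of $D$ are called *faces*. Cuts in $G$ and $D$ are written $\delta(\cdot)$ and $\delta_D(\cdot)$. For $x\in\mathbb R^E$ and a walk $W$ in $D$, the length $x(W)$ counts edges with multiplicity.

Since $G$ is connected, no face is incident with two arcs. The face $f_i$ at the arc from $l_i$ to $r_i$ is the *base* of pair $i$. A face at an arc from $r_i$ to $l_{i+1}$ is a *gap*. Bases and gaps are *boundary faces*, and all others are *inner faces*. Let $O$ be the set of nodes incident with a boundary face, that is, the nodes on the outer face of $G$. The boundary of a boundary face consists of its arc and a walk in $G$ between the ends of that arc. Hence $G[O]$ is connected.

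We use three standard facts.

**(F1)** If $S$ is a set of faces whose only boundary face is $f_i$, then $\delta_D(S)$ contains an $[l_i,r_i]$-path. Every $[l_i,r_i]$-path equals $\delta_D(S)$ for such a set $S$.

**(F2)** For a subgraph $H$ of $G^*$, the sets of nodes of $G$ in the regions of $H$ are the node sets of the components of $G^+-E(H)$.

**(F3)** A cycle of inner faces encloses no boundary face and no node of $O$.

An instance is a *minor* of $(G,\mathcal T)$ if it can be obtained by removing pairs from the list, deleting edges and isolated nonterminal nodes, and contracting edges. A contracted node inherits the terminal roles of its constituents, and loops are discarded.

Two instances will be important. Both have an outer cycle $t_1,\dots,t_k$ with edges $e_j=t_{j-1}t_j$, where $t_0=t_k$, and pair $j$ consists of the ends of $e_j$.

- In $X_3$ we have $k=3$ and one further node, adjacent to $t_1,t_2,t_3$.
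- In $X_5$ we have $k=5$, an inner triangle $u,v,w$, and the edges $ut_1$, $ut_2$, $vt_3$, $wt_4$, $wt_5$.

We will find these minors by means of the following lemma.

**Lemma 2.2** *Let $C$ be a cycle of inner faces, and let $L_1,\dots,L_m$, $m\ge3$, be disjoint paths in $D$. Suppose that each $L_t$ starts at a base, contains no other boundary face, and meets $C$ exactly in its last face. Number the paths cyclically along $C$, and let $I_t$ be the part of $C$ from the end of $L_t$ to the end of $L_{t+1}$. Then $V$ can be partitioned into the set $U$ of nodes inside $C$ and sets $U_1,\dots,U_m$, all connected in $G$, such that for every $t$:*

(i) *each edge of $I_t$ joins $U_t$ to $U$;*

(ii) *$U_t$ and $U_{t+1}$ are adjacent, and the pair whose base starts $L_{t+1}$ has one terminal in each of them.*

**Proof.** Let $H$ consist of $C$, the paths $L_t$, and the edges from their bases to $\infty$. This is a subdivided wheel. Let $U_t$ be the set of nodes in its region between $L_t$ and $L_{t+1}$. Then (i) is clear. The first edge of $L_{t+1}$ and the arc at its base both join $U_t$ to $U_{t+1}$, which gives (ii).

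By (F2), all the sets are connected in $G^+-E(H)$. An arc outside $E(H)$ belongs to a boundary face outside $H$. It can be replaced by the remaining boundary walk of that face, which avoids $E(H)$. ∎

## 3 The Path Packing Polytope

As in [4], we set
$$\mathrm{PP}(G,\mathcal T):=\operatorname{conv}\{\chi^P\mid P\text{ is a path packing}\}.$$
Supersets of packings are packings. So if $x'\in\mathrm{PP}(G,\mathcal T)$ and $x'\le x\le\mathbf 1$, then $x\in\mathrm{PP}(G,\mathcal T)$.

The *trivial inequalities* are $0\le x_e\le1$. For a path $Q$ in $D$ from a base to a gap, $x(Q)\ge1$ is a *1-cut inequality*. For a path $Q$ between two different bases, $x(Q)\ge2$ is a *2-cut inequality*. Both kinds are valid by (F1).

We now define windmills without reference to a center.

**Definition 3.1** *Let $m\ge3$ be odd. A windmill consists of closed walks $W_1,\dots,W_m$ in $D$, called sails, such that*

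(i) *each sail contains a base and uses no edge more than twice;*

(ii) *no two sails have a face in common;*

(iii) *for every $t$, some edge of $D$ joins a face of $W_t$ to a face of $W_{t+1}$ (indices modulo $m$).*

*The corresponding windmill inequality is*
$$\sum_{t=1}^m x(W_t)\ge m+1 .$$

All its coefficients are 0, 1 or 2. The inequalities of [4] for odd $k$ arise with $m=k$. There, each sail enters the wheel through a rim edge, sweeps the triangles between two spokes of coefficient zero, and returns through a rim edge.

**Lemma 3.2** *The windmill inequalities are valid for $\mathrm{PP}(G,\mathcal T)$.*

**Proof.** It suffices to consider a packing $P$ that is the disjoint union of its $k$ paths. By (F1) each path is a cut of $D$, so every $\chi^P(W_t)$ is even. If two successive sails both avoid $P$, then two bases are joined by a path with at most one edge of $P$, contrary to a 2-cut inequality. Hence at least $(m+1)/2$ sails have $\chi^P(W_t)\ge2$. ∎

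**Lemma 3.3** *The trivial and cut inequalities do not describe the polytope of $X_3$. The trivial, cut and windmill inequalities do not describe the polytope of $X_5$.*

**Proof.** For $X_3$, put $\frac12$ on the outer cycle and 1 on the spokes. This vector satisfies the cut inequalities and violates the windmill inequality $2(x_{e_1}+x_{e_2}+x_{e_3})\ge4$.

For $X_5$ we claim that
$$2x_{e_1}+x_{uw}+x_{e_2}+x_{e_3}+x_{e_4}+x_{e_5}\ge4 \tag{1}$$
is valid. Every $t_j$ has degree three and is an end of two paths, so no path passes through it. Thus pair $j$ either uses $e_j$ or is routed through the interior. Two successive pairs cannot both use the interior, so at least three of the $e_j$ are used. This proves (1) if pair 1 uses $e_1$ or $uw$. Otherwise pair 1 uses $wv$ and $vu$. Then no other pair can use the interior, and (1) holds again.

Define $x$ by $x_{e_1}=x_{uw}=\frac13$, $x_{e_2}=\dots=x_{e_5}=\frac23$, and $x_e=1$ otherwise. The left side of (1) is $\frac{11}3$.

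Let $\varphi_j$ be the inner face at $e_j$, and let $\varphi_0$ be the triangle. Then $D$ consists of the cycle $\varphi_1\dots\varphi_5$, the edges $f_j\varphi_j$, and edges from $\varphi_0$ to $\varphi_1,\varphi_3,\varphi_4$. The edges of value less than 1 have the components $\{f_1,\varphi_1,\varphi_0\}$ and $\{f_j,\varphi_j\}$, $j\ge2$. There are no gaps, and a path between two bases has length at least $\frac13+1+\frac23$. So the cut inequalities hold.

Suppose that $x$ violates a windmill inequality. A sail is at least twice as long as the distance from its base to any of its faces. The 2-cut inequalities and $x\le\mathbf 1$ therefore give $x(W_t)+x(W_{t+1})\ge2$. If one sail had length at least 2, pairing off the others would prove the inequality. So every sail is shorter than 2 and stays in the component of its base. By Definition 3.1 (iii), the sail of pair $j$ contains $\varphi_j$.

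If $m=5$, the total length is at least $\frac23+4\cdot\frac43=6$. If $m=3$, the sails are mutually adjacent, which forces one of them to contain $\varphi_0$. The total is then at least $3\cdot\frac43=4$. Both cases contradict the violation. ∎

The coinciding terminals of $X_5$ are inessential here. If we move each terminal to a new pendant edge and give these edges the value 1, the same proof applies.

Inequality (1) has relatives with large coefficients.

**Lemma 3.4** *For every $r\ge2$ there is an instance with $2r+1$ pairs whose polytope is full dimensional and has a facet with the coefficients $1$, $r-1$ and $r$.*

**Proof.** Let $k=2r+1$, and take the outer cycle and the pairs as above. Add an inner cycle with edges $e'_j=t'_{j-1}t'_j$ and the edges $t_jt'_j$. Consider
$$r\,x_{e_1}+(r-1)\,x_{e'_1}+\sum_{j=2}^k x_{e_j}\ge 2r. \tag{2}$$
As before, the pairs routed through the interior form a stable set of a $k$-cycle, so there are at most $r$ of them. According as pair 1 uses $e_1$, uses $e_1'$, or takes the long way around the inner cycle, at least $r$, $r+1$ or $2r$ of the edges $e_2,\dots,e_k$ are used. So (2) is valid.

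Each of the $k$ maximum stable sets gives a tight packing, in which pair $j$ uses $e'_j$ if $j$ is in the set and $e_j$ otherwise. These packings are affinely independent on $e_1,\dots,e_k$ and satisfy $x_{e_1}+x_{e'_1}=1$. The packing in which pair 1 takes the long way is tight and has $x_{e_1}+x_{e_1'}=0$. Finally, each edge of coefficient zero is missed by one of these packings and can be added to it. Thus the tight packings span dimension $|E|-1$. The packing $E$ is not tight, and the claim follows. ∎

## 4 A Complete Description of PP$(G,\mathcal T)$

The proof of the main result has two parts. We associate a signed graph with a fractional point and show that the point is a convex combination of packings unless this graph contains an odd $K_5$ (Theorem 4.1). We then turn an odd $K_5$ into an $X_5$ minor (Theorem 4.5).

In a *signed graph* every edge is declared odd or even. A walk is *odd* if it traverses odd edges an odd number of times. An *odd $K_5$* consists of five disjoint trees and one joining edge for every two of them, such that the cycle determined by any three of the trees and their joining edges is odd. We use the following result.

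**Guenin's theorem** ([6], see also [9]). *If a signed graph has no odd $K_5$, then every vertex of the polyhedron $\{y\ge0\mid y(C)\ge1\text{ for all odd cycles }C\}$ is a 0/1 vector.*

Fix a vector $x$ that satisfies the trivial and cut inequalities, and let $d$ denote $x$-distance in $D$. Put
$$R_i:=\{\varphi\mid d(f_i,\varphi)<1\}.$$
We say that a face $\varphi\in R_i$ has *colour* $i$, and we write $h(\varphi):=d(f_i,\varphi)$. The class $R_i$ contains all shortest paths from $f_i$ to its members. By the cut inequalities, the classes are disjoint and $f_i$ is the only boundary face in $R_i$. If an edge $e=\varphi\psi$ joins different colours, then
$$h(\varphi)+h(\psi)\ge2-x_e\ge1. \tag{3}$$
In particular, neither end of $e$ is a base.

The signed graph $\Gamma$ has as nodes the coloured inner faces and a new node $\omega$. Its edges and their lengths $y\ge0$ are as follows.

(a) An edge $e$ of $D$ between two distinct inner faces of the same colour is even and has length $x_e$.

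(b) An edge $e$ of $D$ from $f_i$ to an inner face $\varphi\in R_i$ becomes an odd edge $\omega\varphi$ of length $x_e$.

(c) For each coloured inner face $\varphi$ there is an even edge $\omega\varphi$ of length $1-h(\varphi)$.

(d) An edge $\varphi\psi$ of $D$ between different colours is odd and has length $h(\varphi)+h(\psi)-1$.

Thus $\Gamma-\omega$ is a subgraph of $D$ whose odd edges are those between different colours.

**Theorem 4.1** *If $x$ also satisfies the windmill inequalities and $\Gamma$ has no odd $K_5$, then $x\in\mathrm{PP}(G,\mathcal T)$.*

This follows from the next three lemmas. Put $q(\varphi):=\frac12-h(\varphi)$ and $q(\omega):=-\frac12$.

**Lemma 4.2** *A walk in $\Gamma$ from $\alpha$ to $\beta$ has $y$-length at least $|q(\alpha)-q(\beta)|$ if it is even, and at least $|q(\alpha)+q(\beta)|$ if it is odd. In particular, every odd cycle through $\omega$ has length at least 1.*

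**Proof.** For a single edge of type (a) or (b), the bound is the triangle inequality. For types (c) and (d) it holds with equality. Induction along the walk proves the first claim. The second follows from $2|q(\omega)|=1$. ∎

**Lemma 4.3** *Suppose that $\Gamma$ has an odd cycle of length less than 1. Then $\Gamma-\omega$ has such a cycle whose odd edges cut it into paths of pairwise different colours. Moreover, $x$ violates a windmill inequality, and $X_3$ is a minor of $(G,\mathcal T)$.*

**Proof.** Choose an odd cycle $C$ with $y(C)<1$ whose number $m$ of odd edges is minimum. By Lemma 4.2 it avoids $\omega$. Deleting its odd edges leaves monochromatic paths $Q_1,\dots,Q_m$, some of which may be single faces. Successive paths have different colours, so $m\ge3$.

For each $t$, take a shortest path to a face $\beta\in Q_t$ from the base of the same colour. We claim that it meets no other $Q_s$. Suppose that it contains $\alpha\in Q_s$. Its part from $\alpha$ to $\beta$ consists of edges of type (a) and has length $|q(\alpha)-q(\beta)|$. One of the two $[\alpha,\beta]$-paths in $C$ is even. That path is at least as long, by Lemma 4.2, and it contains odd edges because $s\neq t$. Replacing it gives an odd closed walk of length less than 1 with fewer odd edges. This walk contains an odd cycle that contradicts the choice of $C$.

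Let $L_t$ be the chosen shortest path up to its first face on $C$. It ends on $Q_t$ and otherwise lies outside $C$. Suppose that $Q_s$ and $Q_t$, $s\ne t$, have the same colour. Then $L_s\cup L_t$ contains a path between them outside $C$. The paths $L_{s+1}$ and $L_{t+1}$ avoid this colour. Together with $\infty$ they give a second path outside $C$, from $Q_{s+1}$ to $Q_{t+1}$, disjoint from the first. The ends of the two paths alternate on $C$, which is impossible in the plane.

So the colours are pairwise different. Lemma 2.2, applied to three of the $L_t$, gives an $X_3$ minor.

Let $\alpha_t,\beta_t$ be the ends of $Q_t$. Form $W_t$ from $Q_t$ and shortest paths from its base to $\alpha_t$ and $\beta_t$. These closed walks lie in different colour classes, and
$$\sum_{t=1}^m x(W_t)=\sum_{t=1}^m\bigl(h(\alpha_t)+x(Q_t)+h(\beta_t)\bigr)=y(C)+m<m+1 .$$
If $W_t$ uses an edge three times, delete two copies. What remains is connected and Eulerian on the same faces. We obtain a violated windmill inequality. ∎

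**Lemma 4.4** *If $\Gamma$ has no odd $K_5$ and all its odd cycles have length at least 1, then $x\in\mathrm{PP}(G,\mathcal T)$.*

**Proof.** By Guenin's theorem there is a random edge set $J$ of $\Gamma$ that meets all odd cycles and contains each edge $g$ with probability at most $y_g$. Since $\Gamma-J$ has no odd cycle, there is a node set $S$ with $\omega\notin S$ such that an edge outside $J$ has exactly one end in $S$ if and only if it is odd. Call an edge of $\Gamma$ *violated* if it breaks this rule. Every odd cycle has a violated edge, and $g$ is violated with probability at most $y_g$. For the edges of type (c) this says
$$\Pr[\varphi\in S]\le1-h(\varphi). \tag{4}$$

An edge $\varphi\psi$ of type (d) forms an odd triangle with two edges of type (c), and this triangle has length exactly 1. So with probability one it has exactly one violated edge. If both $\varphi$ and $\psi$ were in $S$, both edges of type (c) would be violated. We may therefore assume that $S$ never contains both ends of an edge of type (d).

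Put $S_i:=\{f_i\}\cup(S\cap R_i)$. These sets are disjoint and pairwise nonadjacent in $D$, so the cuts $\delta_D(S_i)$ are disjoint. By (F1) their union $P$ is a path packing. We check that $\Pr[e\in P]\le x_e$ for every edge $e=\varphi\psi$ of $D$.

- If $e$ is a loop or has no coloured end, then $e\notin P$.
- If its distinct ends have the same colour, then $e\in P$ exactly when the corresponding edge of type (a) or (b) is violated.
- If its ends have different colours, then (4) and (3) give $\Pr[e\in P]\le2-h(\varphi)-h(\psi)\le x_e$.
- If $\varphi\in R_i$ and $\psi$ is uncoloured, then $\Pr[e\in P]\le1-h(\varphi)\le x_e$, because $d(f_i,\psi)\ge1$. This includes the case $\varphi=f_i$.

Hence $x$ dominates the expectation of $\chi^P$, which lies in the polytope. ∎

This proves Theorem 4.1. We turn to the second part.

**Theorem 4.5** *If $\Gamma$ has an odd $K_5$, then $X_5$ is a minor of $(G,\mathcal T)$.*

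Assume until the end of its proof that $\Gamma$ has an odd $K_5$. Four of the trees avoid $\omega$. They yield a subdivision of $K_4$ in $D$ that consists of coloured inner faces and whose four regions are bounded by odd cycles. Let $Y_1,Y_2,Y_3$ be the sets of nodes in its three bounded regions. By (F2) and (F3), they are connected in $G$, disjoint from $O$, and pairwise adjacent. Each $\delta(Y_t)$ contains an odd number of edges that separate different colours.

Let $N$ be the node set of the component of $G-O$ that contains the $Y_t$. The faces incident with $N$ are inner faces and induce a connected subgraph of $D$. We extend the colouring to all of them by repeatedly giving an uncoloured one the colour of a neighbour among them. Every colour class remains connected and retains its base as its only boundary face. We say that a node of $N$ *sees* the colours of the faces incident with it.

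**Lemma 4.6** *There are nodes $u_t\in Y_t$, $t=1,2,3$, such that any $j\ge1$ of them together see at least $j+2$ colours.*

**Proof.** By parity, some $u_t\in Y_t$ is incident with an odd number of edges that separate different colours. The colour changes an odd number of times around $u_t$, so $u_t$ sees at least three colours.

Suppose that $j$ of these nodes together see $n$ colours. Insert them into their regions of $G^*$, join each to three incident faces of different colours, and contract each of the $n$ colour classes. Every class is adjacent to $\infty$. We obtain a simple bipartite planar subgraph with $j+1+n$ nodes and $3j+n$ edges. Euler's formula gives $3j+n\le2(j+1+n)-4$, that is, $n\ge j+2$. ∎

Some cycle of $G[N]$ meets all three $Y_t$. Let $B$ be the block of $G[N]$ that contains it, and let $Z$ be the outer cycle of $B$. For $w\in V(B)$, let $N_w$ be the node set of the component of $G[N]-E(B)$ that contains $w$. These sets partition $N$. If $u_t\in N_w$, then $w\in Y_t$, because $Y_t$ is connected and meets $B$. Hence *the nodes $u_1,u_2,u_3$ lie in three different sets $N_w$.*

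Every edge of $\delta(N)$ ends in $O$. Call $w$ *active* if such an edge starts in $N_w$. The active nodes lie on $Z$, and we denote them by $w_1,\dots,w_s$ in clockwise order.

**Lemma 4.7** *We have $s\ge3$.*

**Proof.** Otherwise choose distinct nodes $w,w'$ on $Z$ that include all active nodes. Let $M$ consist of $B$ and the graphs $G[N_v]$ with $v\ne w,w'$. Edges outside $M$ touch $M$ only at $w$ and $w'$. By closely following the outside of $M$, we obtain a closed curve that meets $G$ only in $w,w'$, passes through at most two faces, and encloses all other nodes of $M$.

One of the $u_t$ is enclosed, whereas all bases lie outside. Since colour classes are connected, each colour seen by this $u_t$ must occur on a face traversed by the curve. So $u_t$ sees at most two colours, a contradiction. ∎

Both $G[N]$ and $G-N$ are connected. Hence $\delta(N)$ is the edge set of a cycle $C$ of inner faces. It encloses exactly the nodes of $N$, and every face incident with $N$ lies on or inside $C$.

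Contracting each $N_w$ to $w$ shows that the edges of $\delta(N)$ at $N_{w_j}$ form a subpath $C_j$ of $C$, and that $C$ is the concatenation of $C_1,\dots,C_s$. The common end $\psi_j$ of $C_j$ and $C_{j+1}$ is the face that runs along $Z$ from $w_j$ to $w_{j+1}$. Since $s\ge3$, two of the paths $C_j$ share at most one face.

Call a face $\varphi$ of $C$ an *entry* if some monochromatic path from a base to $\varphi$ meets $C$ only in $\varphi$.

**Lemma 4.8** *There are five entries of different colours such that no $C_j$ contains more than three of them.*

**Proof.** Every colour seen by some $u_t$ has an entry. By Lemma 4.6, there are five entries of different colours.

We claim that for each $j$ at least two colours have an entry outside $C_j$. Two of the $u_t$ lie outside $N_{w_j}$. Together they see at least four colours, and two of these occur on neither $\psi_{j-1}$ nor $\psi_j$. For either of the two, take a path $L$ in this colour from the base to a face incident with one of those two nodes. Let $\varphi$ be its first face on $C$.

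After $\varphi$, the path $L$ stays on or inside $C$. Otherwise a part of $L$ outside $C$, together with a part of $C$, would be a cycle of inner faces enclosing the end in $O$ of an edge of $\delta(N)$. This contradicts (F3).

The faces $\psi_{j-1}$ and $\psi_j$ are both incident with $w_j$. Join them by a curve through $w_j$ that meets $G$ nowhere else and meets $D$ only in its ends. This curve divides the inside of $C$ into two parts, one of which borders on $C_j$. The connected set $N\setminus N_{w_j}$ lies in the other part. As $L$ avoids both ends of the curve, $\varphi$ is not on $C_j$. This proves the claim.

Now suppose that some $C_j$ contains at least four of the five chosen entries. At most one chosen entry lies outside $C_j$, so the claim provides an entry outside $C_j$ whose colour is not yet represented there. Add it, and remove a chosen entry on $C_j$, namely the one of the same colour if there is one. Repeat until exactly three remain on $C_j$. Any other $C_{j'}$ then contains at most one of these three, and hence at most three entries in all. ∎

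**Proof of Theorem 4.5.** The five entries of Lemma 4.8 cut $C$ into paths $I_1,\dots,I_5$. Their monochromatic paths from the bases are disjoint, so Lemma 2.2 gives sets $U_1,\dots,U_5$.

Any three of the $I_t$ have at least four different ends, so together they contain edges of at least two of the $C_j$. All five together contain edges of at least three, by Lemma 4.7. Apply Hall's theorem with two copies of each $C_j$. It yields one edge from each $I_t$ such that no $C_j$ contains more than two of the chosen edges.

The edge chosen from $I_t$ joins $U_t$ to some $N_{w_j}$, and we assign it to $w_j$. This assignment respects the cyclic order on $Z$. Up to rotation, its nonzero multiplicities are $(2,1,2)$, $(2,1,1,1)$ or $(1,1,1,1,1)$. In each case the nodes of $Z$ can be partitioned into three subpaths that receive two, one and two consecutive edges.

For each subpath, take the union of its sets $N_w$. The three unions are connected and pairwise adjacent. Contract them and the five sets $U_t$, keep the five pairs given by Lemma 2.2, and delete the superfluous edges. The result is $X_5$. ∎

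Theorems 4.1 and 4.5 together give our main result.

**Theorem 4.9** *Let $(G,\mathcal T)$ be an instance in the sense of Definition 2.1 that does not have $X_5$ as a minor. Then $\mathrm{PP}(G,\mathcal T)$ is the solution set of the following system.*

**Trivial inequalities:** $0\le x_e\le1$ *for all $e\in E$.*

**1-cut inequalities:** $x(Q)\ge1$ *for all paths $Q$ in $D$ from a base to a gap.*

**2-cut inequalities:** $x(Q)\ge2$ *for all paths $Q$ in $D$ between different bases.*

**Windmill inequalities:** $\sum_{t=1}^m x(W_t)\ge m+1$ *for all windmills $W_1,\dots,W_m$.*

**Corollary 4.10** *Let $(G,\mathcal T)$ be an instance.*

(a) *The trivial, cut and windmill inequalities are complete for every minor of $(G,\mathcal T)$ if and only if $X_5$ is not a minor.*

(b) *The trivial and cut inequalities are complete for every minor of $(G,\mathcal T)$ if and only if $X_3$ is not a minor.*

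**Proof.** Necessity is Lemma 3.3, and sufficiency in (a) is Theorem 4.9. For (b), note that $X_3$ arises from $X_5$ by removing pairs 4 and 5, contracting $e_4$, $e_5$ and the triangle, and deleting parallel edges. So if $X_3$ is not a minor, Lemma 4.3 and Theorem 4.5 supply both hypotheses of Lemma 4.4. ∎

**Corollary 4.11** *The system of Theorem 4.9 is complete for every instance with $k\le4$, and for every instance in which $G-O$ is a forest.*

**Proof.** An $X_5$ minor requires five pairs. We show that it also requires a cycle in $G-O$. Add a node in the outer face of $G$ and join it to all of $O$, which preserves planarity. Suppose that one of the sets contracted to $u,v,w$ meets $O$. Then the new node and the contracted triangle are adjacent to each other and to all nodes of the cycle $t_1\dots t_5$. This gives a $K_5$ minor, which is impossible. So the three sets avoid $O$, and their union contains a cycle. ∎

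The proof also explains the parity phenomenon found in [4]. The inner faces of a wheel form a single cycle of $D$, and by (3) a neighbour of $f_i$ can have no colour other than $i$. So the cycle of Lemma 4.3 must pass through each of the $k$ colours exactly once. For even $k$ there is no such odd cycle, and Lemma 4.4 applies without any windmill inequality.

## Final Remarks

For instances without an $X_5$ minor, the proof gives a polynomial time separation algorithm. One checks the cut inequalities by shortest path computations and then finds a shortest odd cycle in $\Gamma$, as in [5]. If its length is at least 1, the point lies in the polytope. Otherwise the shortcuts of Lemma 4.3 lead to a violated windmill inequality.

Unlike the description in [4], ours may be redundant, and we have not determined which windmills define facets. Moreover, Corollary 4.10 concerns an instance together with all its minors. We do not claim that the system is incomplete for every single instance that contains $X_5$.

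Lemma 3.4 shows that a description for all plane instances with consecutive pairs needs unbounded coefficients. A first step beyond our result would be the case of five pairs. Do suitable generalizations of inequality (1) complete the description there?
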